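# The Cost of Regularizing Towards the Parent in Piecewise-Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PLRT algorithm of Lefakis, Zadorozhnyi and Blanchard scores each split of a regression tree by two ridge regressions, both shrunk towards the fit at the parent node. We prove lower bounds for this algorithm on noiseless monotone targets that CART learns easily. With $n$ samples and $D$ binary split features, PLRT learns the majority of three bits only if its penalty exceeds $(2n^2\log D)^{1/3}$. This threshold is sharp, including the constant, and is the first in a sequence of thresholds with exponents $2/3,4/5,6/7,\dots$. For a related target with $\ell$ leaves, the sample complexity under the best penalty is $\ell^{(1+o(1))\log_2\ell}$. By contrast, $\ell\,\mathrm{polylog}\,\ell$ samples suffice for CART, and for the same algorithm shrinking towards zero. When all features serve as regressors, the gap to CART can be $2^D/\mathrm{poly}(D)$ against $\mathrm{poly}(D)$.

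## 1 Introduction

If a tree predicts with linear models, it is natural to choose its splits with linear models too. Lefakis, Zadorozhnyi and Blanchard [1] do this in their Piecewise-Linear Regression Tree (PLRT) algorithm. They identify shrinkage towards the parent's coefficients as essential to its success.

Their theory bounds the gap between risk and training error for trees with $\ell$ leaves by about $\sqrt{\ell\log(nD)/n}$. They then argue that PLRT has smaller training error than CART, and hence a better risk bound [1, Section 4.4]. We ask whether this can be improved to a learning guarantee for the algorithm itself, at least on targets that CART learns. It cannot, and for a natural family of targets we determine exactly what is lost.

CART finds an interaction by first splitting on features with main effects. In PLRT the parent's model has already removed the main effects, so only the bias left by the ridge penalty points to the right features. Shrinking towards the parent multiplies this bias by a small factor at every level. Once it falls below the spurious gain of the best irrelevant feature, the tree splits on noise until it is too late to recover.

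Theorem 1 locates the penalty at which this happens. Theorem 2 shows that, even after tuning, shrinking towards the parent costs a quasi-polynomial factor in sample size. Theorem 3 gives an exponential separation from CART for all penalties at once.

## 2 Related work

CART [2] and M5 [3] choose splits using constant fits, and Karalič [4] proposed using the linear leaf models instead. Künzel et al. [5] developed a ridge version that shrinks towards zero. Raymaekers et al. [6] proved consistency of a greedy linear model tree for additive targets. Hierarchical shrinkage [7] also pulls a node towards its ancestors, but only after the splits are fixed.

The closest lower bounds are those of Tan, Klusowski and Balasubramanian [8]. They show that greedy trees need exponentially many samples for targets without the merged-staircase property. Their argument covers criteria that score a feature using only that feature and the response. Our basic targets do have this property, and the PLRT criterion is not of that form. We borrow their idea of following the path of a test point, but need a different analysis along that path.

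Blanc, Lange and Tan [9] mislead a top-down heuristic by making unhelpful variables look attractive. Theorem 3 uses the same device. Wang et al. [10] show that, at a fixed depth, a greedy ridge tree can be arbitrarily worse than a lookahead method. Our comparison is with greedy CART, and Theorems 2 and 3 allow any depth. The product formula for the bias of repeated ridge steps is familiar from iterated Tikhonov regularization [11]. We know of no earlier result on how this bias governs the choice of splits.

Section 3 fixes the setting and Section 4 states the results. All proofs are in the Appendix.

## 3 Problem setup

### 3.1 Regression algorithm

The split features $\psi=(\psi^1,\dots,\psi^D)$ are uniform on $\{-1,1\}^D$. The regressors are $x=(1,\psi^1,\dots,\psi^d)$ and the response is $y=f(\psi)$. We observe $n$ independent examples.

A *cell* $v$ of depth $k$ is obtained by fixing $k$ features. The other features are *free*. We write $i\in v$ for $\psi_i\in v$, and $N(v)$ for the number of such $i$. Given a penalty $\lambda>0$ and an *anchor* $w^\circ$, consider

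$$\min_w\ \sum_{i\in v}(y_i-\langle w,x_i\rangle)^2+\lambda\|w-w^\circ\|^2. \tag{1}$$

PLRT assigns to a node $v$ the minimizer $w_v$ of (1). The anchor is the parent's weight vector, or $0$ at the root. For a free feature $j$, let $L_j$ be the sum of the minima (1) over the two cells $v_\pm=v\cap\{\psi^j=\pm1\}$, with anchor $w_v$. The node is split on the minimizer of $L_j$, with ties going to the smallest index. This is criterion (2) of [1] with identity weight matrices, as in the experiments there. The *zero-anchored* variant uses $w^\circ=0$ throughout.

We let the tree grow to depth $D$. A *pruning* turns some nodes into leaves and predicts $\hat f=\langle w_v,x\rangle$ on each leaf $v$. Every stopping rule yields a pruning. An empty cell keeps its anchor. Forbidding splits with an empty side would change nothing, since the proofs use the splitting rule only at depths where no cell is empty.

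The risk is $R(\hat f)=\mathbb E(f-\hat f)^2$ at an independent test point, and $R(\hat f\mid v)$ is the risk conditional on $v$.

### 3.2 Regression tree formalism

Put $n_k=n2^{-k}$ and $\mu_k=\lambda/n_k$. Let $v$ be a cell of depth $k$ that fixes $q$ of the features $\psi^1,\dots,\psi^d$. Let $\phi$ be the vector consisting of $1$ and the free regressors.

We identify an affine function on $v$ with its coefficient vector $\gamma$ in the basis $\phi$, with intercept $\gamma_0$. Then $\|\gamma\|$ is its $L^2(v)$ norm. A weight vector can spread the intercept over $q+1$ coordinates, so the least squared norm of a $w$ representing $\gamma$ is

$$\|\gamma\|_Q^2=\gamma^\top Q\gamma,\qquad Q=\mathrm{diag}\big(\tfrac1{q+1},1,\dots,1\big).$$

A split on a regressor $a$ changes the intercept to $\gamma_0\pm\gamma_a$ and makes $\gamma$ cheaper to represent:

$$2\|\gamma\|_Q^2-\sum_\pm\|\gamma\|_{Q_\pm}^2=B_a(\gamma):=\frac2{q+2}\Big(\frac{\gamma_0^2}{q+1}+(q+1)\gamma_a^2\Big). \tag{2}$$

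A split on any other feature gives no such saving.

Let $g_v$ and $g^\circ$ be the functions on $v$ given by $w_v$ and by its anchor. Let $G=\sum_{i\in v}\phi_i\phi_i^\top$, and suppose $G\succeq\frac12n_kI$. Write $\hat g_v$ for the unpenalized least-squares fit and $\mathrm{RSS}_v$ for its residual sum of squares. We call $e_v=\hat g_v-g_v$ the *lag*. The normal equations give

$$e_v=\lambda(G+\lambda Q)^{-1}Q(\hat g_v-g^\circ). \tag{3}$$

The minimum in (1) equals

$$\mathrm{RSS}_v+(1+O(\mu_k))\,\lambda\|\hat g_v-g^\circ\|_Q^2. \tag{4}$$

For the upper bound in (4), use the candidate $\hat g_v$. For the lower bound, replace $G$ by the smaller matrix $\frac12n_kQ$ and minimize explicitly.

## 4 Theoretical analysis

### 4.1 Preliminaries and aim

For $p\ge3$, call the first $p$ features *relevant* and the others *irrelevant*. Let $U=U(v)$ be the set of free relevant features. Our targets are

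$$f_p=g^*-\chi,\qquad g^*=\sum_{a=1}^p\psi^a,\qquad \chi=\prod_{a=1}^p\psi^a.$$

Each $f_p$ is monotone and is a tree with $2^p$ constant leaves. The function $f_3$ is twice the majority of three bits. On a cell with $|U|\ge2$, every affine function has risk at least $1$. On a cell with $|U|\le1$, the target is affine. We also use the monotone perturbation

$$\tilde f_p=f_p+D^{-3}\sum_{p<j<j'\le D}(1+\psi^j)(1+\psi^{j'}),\qquad 0\le\tilde f_p-f_p\le2/D.$$

Constants $C$, $c$ and those in $O(\cdot)$ are absolute unless stated otherwise.

**Lemma 1.** Let $\delta_k=4\sqrt{(k+5)\log(2D)/n_k}$. The following event $\Omega$ has probability at least $1-D^{-10}$. For every cell $v$ of a depth $k$ with $\delta_k\le1$, and every $F$ that is a monomial of degree at most four or $\chi$ times such a monomial,

$$\Big|n_k^{-1}\sum_{i\in v}F(\psi_i)-\mathbb E[F\mid v]\Big|\le\delta_k.$$

**Proposition 1 (CART).** Let $D\ge C$ and $n\ge C2^pp^3\log D$. On $\Omega$, CART of depth $p$ recovers $f_p$ exactly, and recovers $\tilde f_p$ to within $2/D$ everywhere.

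In Sections 4.2 and 4.3 we take $f=f_p$ and $d=p$. This is the regime $d\ll D$ of [1], with exactly the right regressors supplied.

### 4.2 The splits chosen along a path

Fix a small $\eta>0$, and assume that

$$D\ge D_0(\eta),\qquad p\le\eta^2\log D,\qquad \log n\le D^{\eta/10}. \tag{5}$$

Put

$$\tau=2\log D,\qquad \epsilon=\eta^2/p^3,\qquad m_0=\epsilon^{-4}\log(3n)\log D.$$

A depth $k$ is *regular* if $n_k\ge\max(m_0,\lambda/\epsilon)$.

For a cell $v$ of depth $k$, let $J$ be its set of free irrelevant features, and let $S_v(F)=n_k^{-1/2}\sum_{i\in v}F(\psi_i)$. For $a\in U$, put

$$\theta_a=(\psi^a\psi^b)_{b\in U\setminus\{a\}},\qquad Z_v=S_v(\chi\phi),\qquad H_{v,a}=S_v(\chi\theta_a).$$

The entries of $(\phi,\theta_a)$ form an orthonormal basis of the functions that are affine on each side of a split on $a$.

**Lemma 2.** With probability at least $1-D^{-\eta/16}$, the event $\Omega$ holds and all test points outside a set of measure at most $2^{-p-1}$ are *good* in the following sense. Every node $v$ on the point's path that has regular depth and $|U|\ge3$ satisfies:

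(a) For all $j\in J$ and $a\in U$,
$$\|S_v(\psi^j\chi\phi)\|^2+\|S_v(\psi^j\chi\theta_a)\|^2\le(1+5\eta)\tau,$$
and all entries of $S_v(\psi^j\phi\phi^\top)$ are at most $2\sqrt\tau$ in absolute value.

(b) Some $j\in J$ has $S_v(\psi^j\chi)^2\ge(1-3\eta)\tau$.

(c) If $v$ fixes only relevant features, then $\|Z_v\|^2+\|H_{v,a}\|^2\le\eta\tau$ for all $a\in U$.

We measure the gain of a split by $\Delta_j=L_0-L_j$, where

$$L_0=\min_g\ \sum_{i\in v}(y_i-g(\psi_i))^2+2\lambda\|g-g_v\|_Q^2$$

and $g$ ranges over affine functions on $v$.

**Lemma 3.** At each node covered by Lemma 2, the following hold.

(a) $\max_{j\in J}\Delta_j=(1+O(\eta))\tau$. Every maximizer $j$ satisfies $\|S_v(\psi^j\chi\theta_a)\|^2=O(\eta\tau)$ for all $a\in U$.

(b) If $a\in U$ and $\|Z_v\|,\|H_{v,a}\|\le3\sqrt\tau$, then
$$\Delta_a=\|H_{v,a}\|^2+\lambda B_a(e_v)+O(\eta)\big(\tau+\lambda\|e_v\|_\infty^2/p^2\big).$$

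Part (a) resolves the main difficulty. Each split on noise distorts the sample in the children, and these distortions might accumulate until a relevant feature wins. But the winning feature uses almost all the deviation allowed by Lemma 2(a) in the directions that make it win. Almost none remains in the directions that feed $H_{v,a}$.

Define

$$\beta_k=\mu_0\mu_1\cdots\mu_k=(\lambda/n)^{k+1}2^{k(k+1)/2}.$$

For a path whose successive branches have signs $\sigma_1,\sigma_2,\dots$, put

$$\rho_0=0,\qquad\rho_k=\frac{\rho_{k-1}+\sigma_k}{k+1},\qquad \kappa_k=\frac2{k+2}\Big(\frac{\rho_k^2}{k+1}+k+1\Big)\in[1,2].$$

**Proposition 2.** Let $v_0,v_1,\dots$ be the path of a good test point.

(i) Suppose $k\le p-3$ is regular and $v_k$ fixes only relevant features. The split at $v_k$ is relevant if $\kappa_k\lambda\beta_k^2\ge(1+C\eta)\tau$, and irrelevant if $\kappa_k\lambda\beta_k^2\le(1-C\eta)\tau$.

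(ii) If the split at some regular depth $k\le p-3$ is irrelevant, then so are all later splits at regular depths.

(iii) Suppose depth $p-1$ is regular and $v_{p-2}$ fixes only relevant features. Then $R(\hat f\mid v_{p-2})\le Cp\mu_{p-1}^2$ for every pruning that keeps the children of $v_{p-2}$.

Below the regular depths we need no information about the splits.

**Lemma 4.** For every sample, every node $v$ with $|U|\ge2$, any splits below $v$, and every pruning,

$$R(\hat f\mid v)\ge\frac18\exp\Big(-\frac{2(p+1)}\lambda\big\lfloor32N(v)2^{-|U|}\big\rfloor\Big).$$

### 4.3 The critical penalty and the sample complexity

Let $\kappa_p^\star$ be the minimum of $\kappa_{p-3}$ over all sign sequences. For example, $\kappa_3^\star=1$ and $\kappa_4^\star=17/12$. The equation $\kappa_p^\star\lambda\beta_{p-3}^2=\tau$ has the solution

$$\lambda_p^\star=\left(\frac{2\,n^{2p-4}\log D}{\kappa_p^\star\,2^{(p-2)(p-3)}}\right)^{1/(2p-3)}.$$

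In particular, $\lambda_3^\star=(2n^2\log D)^{1/3}$.

**Theorem 1 (Sharp threshold).** Fix $p\ge3$ and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $p$ and $\alpha$, with the following property. Let

$$D\ge C,\qquad 2\le n\le\exp(D^c),\qquad p-1\le h\le\log_2\frac n{C\log n\log D},$$

and let $\hat f$ be the PLRT tree of depth $h$ for $f_p$. For each $\lambda>0$, with probability at least $1-D^{-c}$:

(a) if $\lambda\le(1-\alpha)\lambda_p^\star$, then $\hat f$ and all its prunings have risk at least $c$;

(b) if $(1+\alpha)\lambda_p^\star\le\lambda\le cn$, then $R(\hat f)\le C(\lambda/n)^2$;

(c) in all cases, $\hat f$ and all its prunings have risk at least $\frac18\exp(-32n/\lambda)$.

So, apart from an arbitrarily narrow band around the threshold, PLRT is consistent exactly when $\lambda>\lambda_p^\star$ and $\lambda=o(n)$. As $p$ grows, the two requirements become hard to meet together.

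**Theorem 2 (The cost of the parent anchor).** There are absolute constants $K$ and $C$ such that the following holds for all large $p$. Let $\ell=2^p$ and $D=\ell^K$, and let the target be $f_p$. Each statement holds with probability at least $1-1/\ell$.

(a) If $n\le2^{p^2-Cp\log p}$ and $\lambda>0$ is arbitrary, every pruning of the PLRT tree has risk at least $1/10$.

(b) If $2^{p^2+Cp\log p}\le n\le2^\ell$, PLRT with depth $p-1$ and a suitable $\lambda$ has risk at most $1/p$.

(c) If $n\ge\ell p^6$, the zero-anchored variant with depth $p-1$ and $\lambda=p^4$ has risk at most $1/p$, and CART of depth $p$ has risk $0$.

### 4.4 Using all features as regressors

**Theorem 3.** Let $D$ be large, $d=D$ and $p=\lceil24\log_2D\rceil$, and let the target be $\tilde f_p$. For every $n$, with probability at least $1-D^{-10}$:

(a) If $n\ge D^{25}$, CART of depth $p$ has at most $D^{25}$ leaves and risk at most $4/D^2$.

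(b) If some pruning of the PLRT tree, for some $\lambda>0$, has risk at most $1/2$, then both $n$ and the number of leaves are at least $2^D/D^{25}$. The same holds for the zero-anchored variant.

The whole input space has $2^D$ points, so the exponential rate cannot be increased.

### 4.5 Discussion of the results

**Remark 1.** The comparison of training errors in [1, Section 4.4] already fails for $p=h=3$. Below the threshold of Theorem 1, Proposition 2 shows that all seven splits are irrelevant. By (7) in the Appendix, the training error of PLRT is then at least $1/2$, while that of CART is $0$.

**Remark 2.** In [1] the penalty is motivated by overfitting. Theorem 1 shows a second role: the labels have no noise, yet the penalty must grow polynomially in $n$, because its bias steers the splits. The experiments in [1] mainly use penalties $1$ and $10$. Any such fixed value fails on the majority of three, even with $\exp(D^c)$ samples.

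**Remark 3.** The target of Theorem 2 lies in the class studied in [1], with regressors and leaf weights of norm $O(\sqrt{\log\ell})$. A deviation bound of order $\sqrt{\ell\log(nD)/n}$ therefore cannot be turned into a guarantee for PLRT at any sample size polynomial in $\ell$ and $D$.

## 5 Conclusion

A linear splitting criterion can lose the signal that lets CART find interactions. A ridge penalty restores some of it, but shrinking towards the parent removes it again, level by level. For the targets $f_p$ we determined the critical penalty up to a factor $1+o(1)$, and the tuned sample complexity up to a factor $1+o(1)$ in the exponent.

Our results concern uniform binary features and a penalty that is the same at all nodes. Continuous features, penalties that vary with node size, and the threshold for $d=D$ remain open.

## References

1. L. Lefakis, O. Zadorozhnyi, G. Blanchard. Efficient regularized piecewise-linear regression trees. arXiv:1907.00275, 2019.
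2. L. Breiman, J. Friedman, R. Olshen, C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.
3. J. R. Quinlan. Learning with continuous classes. Australian Joint Conference on Artificial Intelligence, 1992.
4. A. Karalič. Employing linear regression in regression tree leaves. ECAI, 1992.
5. S. Künzel, T. Saarinen, E. Liu, J. Sekhon. Linear aggregation in tree-based estimators. arXiv:1906.06463, 2019.
6. J. Raymaekers, P. Rousseeuw, T. Verdonck, R. Yao. Fast linear model trees by PILOT. *Machine Learning*, 2024.
7. A. Agarwal, Y. S. Tan, O. Ronen, C. Singh, B. Yu. Hierarchical shrinkage: improving the accuracy and interpretability of tree-based methods. arXiv:2202.00858, 2022.
8. Y. S. Tan, J. Klusowski, K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.
9. G. Blanc, J. Lange, L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. ITCS, 2020.
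10. Y. Wang, H. McTavish, V. Babbar, M. Seltzer, C. Rudin. CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840, 2026.
11. M. Hanke, C. Groetsch. Nonstationary iterated Tikhonov regularization. *Journal of Optimization Theory and Applications*, 1998.
12. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Appendix. Proofs of the main results

### A.1 Concentration

**Proof of Lemma 1.** The variables $F(\psi_i)\mathbb 1(i\in v)$ are bounded by $1$ and have variance at most $2^{-k}$. By Bernstein's inequality, each required bound fails with probability at most

$$2\exp(-n_k\delta_k^2/4)=2(2D)^{-4(k+5)}.$$

There are at most $(2D)^{k+4}$ pairs $(v,F)$ of depth $k$. Summing over $k$ gives the claim. ∎

**Proof of Proposition 1.** For both targets, the absolute values of the Fourier coefficients sum to at most $p+2$. For large $C$, on $\Omega$, every cell of depth $k\le p$ therefore has $|N(v)/n_k-1|\le0.1$, and its mean response $\bar y_v$ is within $0.1$ of $\mathbb E[f_p\mid v]$.

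CART maximizes $N(v_+)N(v_-)(\bar y_{v_+}-\bar y_{v_-})^2/N(v)$. Wherever $f_p$ is not constant, a relevant split separates its conditional means by at least $2$, whereas an irrelevant split does not separate them. So CART splits on a relevant feature there. Hence $f_p$ is constant on every leaf of depth $p$, and both claims follow. ∎

For the rest of A.1 and for A.2, assume (5). Let $v$ be a cell of regular depth, or a child of such a cell, and let $k$ be its depth. Then $\delta_k=O(\epsilon^2)\le\epsilon/(2p)$. So on $\Omega$,

$$\|G/n_k-I\|\le\epsilon \tag{6}$$

in both the $\ell_2$ and the $\ell_\infty$ operator norm. The same holds for the Gram matrix of $(\phi,\theta_a)$.

If $|U|\ge2$, then $\chi\phi$ has mean zero on $v$. Since $\hat g_v-g^*=-\sqrt{n_k}\,G^{-1}Z_v$ and $\mathrm{RSS}_v=N(v)-n_kZ_v^\top G^{-1}Z_v$, we get

$$\|\hat g_v-g^*\|\le2\|Z_v\|/\sqrt{n_k}\le\epsilon,\qquad \mathrm{RSS}_v\ge n_k/2. \tag{7}$$

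**Proof of Lemma 2.** We first bound the failure probabilities jointly over the sample and the test point.

(a) Fix $j>p$, $a\le p$ and a regular $k$. Let $v'$ be the depth-$k$ node of the test point in the tree grown without feature $j$. It is independent of the column $(\psi_i^j)_i$. If $j$ is free at the true node $v_k$, then $v_k=v'$.

Condition on the test point and all other columns. We may assume that $a\in U(v')$ and that the Gram bounds (6) hold at $v'$, since they follow from $\Omega$ and do not involve column $j$. Then $W=S_{v'}(\psi^j\chi(\phi,\theta_a))$ is a Rademacher sum in dimension at most $2p$, with covariance at most $(1+\eta)I$.

Take $t=(1-\eta)/(1+\eta)$ and an independent standard Gaussian vector $\zeta$. Then

$$\mathbb E\exp(t\|W\|^2/2)=\mathbb E\exp(\sqrt t\langle\zeta,W\rangle)\le\mathbb E\exp\big((1-\eta)\|\zeta\|^2/2\big)\le\eta^{-p}.$$

Hence $\|W\|^2>(1+5\eta)\tau$ has probability at most $\eta^{-p}D^{-1-2\eta}$. By Hoeffding's inequality, each entry of $S_{v'}(\psi^j\phi\phi^\top)$ violates its bound with probability at most $2D^{-3}$. By (5), the union over $j$, $a$, $k$ and the entries has probability at most $D^{-\eta}$.

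(b) We use Kolmogorov's converse exponential inequality [12, Lemma 8.1]. For each $\eta>0$ there is $A$ such that, whenever $A\le s\le\sqrt m/A$, a sum of $m$ independent signs exceeds $s\sqrt m$ with probability at least $\exp(-(1+\eta)s^2/2)$.

Fix any cell $v$ of regular depth. Condition on the relevant columns and on those defining $v$. We may assume that $m=N(v)\ge(1-\eta)n_k$. The sums $\sum_{i\in v}\psi_i^j\chi(\psi_i)$, $j\in J$, are then at least $D/2$ independent sums of $m$ signs.

Take $s^2=(1-2\eta)\tau$. We have $s^2/m=O(1/\log n)$ and $n\ge m_0\ge\log D$, so the inequality applies for $D\ge D_0(\eta)$. Each sum exceeds $s\sqrt m$ with probability at least $D^{-1+\eta}$. Thus (b) fails at $v$ with probability at most $\exp(-D^\eta/2)$. There are only $\exp(O(D^{\eta/10}\log D))$ cells of regular depth, so the union over them has probability at most $D^{-1}$.

(c) There are at most $3^p$ such cells. Since $|U|\ge3$, the vector $\chi(\phi,\theta_a)$ has mean zero and identity covariance on $v$. Its norm is at most $\sqrt{2p}$.

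By Bernstein's inequality, the inner product of $(Z_v,H_{v,a})$ with a fixed unit vector exceeds $\frac12\sqrt{\eta\tau}$ with probability at most $\exp(-\eta\tau/12)=D^{-\eta/6}$. A $\frac12$-net of the sphere has at most $5^{2p}$ points. So the total failure probability is at most $p\,75^pD^{-\eta/6}\le D^{-\eta/7}$.

Including the failure of $\Omega$, the joint failure probability is at most $D^{-\eta/8}$. Markov's inequality finishes the proof, since $D^{-\eta/16}\le2^{-p-1}$. ∎

### A.2 The splits along a path

We first record how the lag evolves. Write $e_k$ for the lag at $v_k$ and $Q_k$ for the matrix $Q$ there. Consider regular depths with $|U(v_k)|\ge2$. By (3) and (6),

$$e_k=\mu_k(I+E_k)(Q_ke_{k-1}+\xi_k),\qquad \xi_k=Q_k(\hat g_{v_k}-\hat g_{v_{k-1}}), \tag{8}$$

where $\|E_k\|_{\infty\to\infty}\le3\epsilon$ and functions on $v_{k-1}$ are restricted to $v_k$. At the root, (8) holds with the convention $e_{-1}=\hat g_{v_{-1}}=g^*$.

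Restriction followed by $Q_k$ does not increase the $\ell_\infty$ norm. Indeed, the slopes are unchanged, and after a relevant split the new intercept $\gamma_0\pm\gamma_a$ is divided by at least $2$. By (7), it follows that $\|\xi_k\|_\infty\le2\epsilon$, and then by induction that $\|e_k\|_\infty\le2\epsilon$.

Put $\nu_k=\sqrt{\tau/n_k}$, so that $\lambda\nu_k^2\le\epsilon\tau$. If $\|Z\|\le3\sqrt\tau$ at both $v_{k-1}$ and $v_k$, then (7) gives $\|\xi_k\|_\infty=O(\nu_k)$.

**Proof of Lemma 3.** (a) Let $\bar g$ attain $L_0$, and let $j\in J$. Both children have the same $\phi$ and $Q$ as $v$, and their objectives at $\bar g$ sum to $L_0$. Replacing $\bar g$ by $\bar g+\gamma$ changes the objective of $v_\pm$ by $-2\gamma^\top s_\pm+\gamma^\top(G_\pm+\lambda Q)\gamma$, where

$$s_\pm=\sum_{i\in v_\pm}(y_i-\bar g(\psi_i))\phi_i-\lambda Q(\bar g-g_v).$$

Optimality of $\bar g$ gives $s_++s_-=0$. With $T=s_+-s_-$, we obtain

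$$\Delta_j=\tfrac14\sum_\pm T^\top(G_\pm+\lambda Q)^{-1}T=(1+O(\epsilon))\|T\|^2/n_k,$$

$$T/\sqrt{n_k}=-S_v(\psi^j\chi\phi)+S_v(\psi^j\phi\phi^\top)(g^*-\bar g).$$

Formula (3) with penalty $2\lambda$ gives $\|\hat g_v-\bar g\|\le3\epsilon\|e_v\|$. With (7), this yields $\|g^*-\bar g\|=O(\epsilon)$. By Lemma 2(a), the last term in the display has norm $O(p\epsilon\sqrt\tau)$. Therefore

$$\Delta_j=\|S_v(\psi^j\chi\phi)\|^2+O(\eta\tau).$$

Lemma 2(a) and (b) now give the value of the maximum. Any maximizer has $\|S_v(\psi^j\chi\phi)\|^2\ge(1-O(\eta))\tau$. Subtracting this from Lemma 2(a) gives the second claim.

(b) The unpenalized residuals before and after the split are those of regressing $\chi$ on $\phi$ and on $(\phi,\theta_a)$, respectively. By (6),

$$\mathrm{RSS}_v-\sum_\pm\mathrm{RSS}_{v_\pm}=\|H_{v,a}\|^2+O(\epsilon\tau).$$

Both regressions have coefficient vectors of norm $O(\nu_k)$. So on $v_\pm$ we have $\hat g_{v_\pm}-g_v=e_v+O(\nu_k)$ in norm.

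Now apply (4) to $L_0$ and to both children, and use (2). Since $\|e_v\|_{Q_\pm}\le\|e_v\|_Q\le\sqrt{p+1}\,\|e_v\|_\infty$, we get

$$\Delta_a=\|H_{v,a}\|^2+\lambda B_a(e_v)+O\big(\epsilon\tau+\epsilon p\lambda\|e_v\|_\infty^2+\sqrt p\,\lambda\nu_k\|e_v\|_\infty\big).$$

Finally, $\epsilon p=\eta^2/p^2$, and the last error term is at most $\eta\,(\tau\cdot\lambda\|e_v\|_\infty^2/p^2)^{1/2}$. This gives the stated error. ∎

**Proof of Proposition 2.** (i) Lemma 2(c) applies at $v_0,\dots,v_k$. Let $b_t=(\rho_t,1,\dots,1)$. Then $b_0=g^*$, and restriction followed by $Q_t$ maps $b_{t-1}$ to $b_t$. By (8), the errors $r_t=\|e_t-\beta_tb_t\|_\infty$ satisfy

$$r_t\le\mu_t\big[(1+3\epsilon)r_{t-1}+3\epsilon\beta_{t-1}+O(\nu_t)\big],\qquad r_{-1}=0,\quad\beta_{-1}=1.$$

Since $k\le p$ and $\mu_t\le\epsilon$, it follows that $r_k=O(p\epsilon\beta_k+\epsilon\nu_k)$. We have $B_a(b_k)=\kappa_k$, so Lemma 3(b) gives, for all $a\in U$,

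$$\Delta_a=\kappa_k\lambda\beta_k^2+O(\eta)(\tau+\lambda\beta_k^2).$$

Comparing this with Lemma 3(a) proves (i).

(ii) We may take $k$ to be the depth of the first irrelevant split. We show by induction on the regular depths $t\ge k$ that the split at $v_t$ is irrelevant and that

$$\|Z_{v_t}\|\le3\sqrt\tau,\qquad\|H_{v_t,a}\|\le\tfrac12\sqrt\tau\quad(a\in U). \tag{9}$$

For $t=k$, the bounds (9) follow from Lemma 2(c).

Suppose the claim holds at $t$, with chosen feature $j$, and that $t+1$ is regular. For every $F$,

$$S_{v_{t+1}}(F)=\big(S_{v_t}(F)\pm S_{v_t}(\psi^jF)\big)/\sqrt2.$$

Lemma 2(a) bounds the new $\|Z\|$ by $(3+1.1)\sqrt{\tau/2}\le3\sqrt\tau$. Lemma 3(a) bounds each new $\|H\|$ by $(\frac12+O(\sqrt\eta))\sqrt{\tau/2}\le\frac12\sqrt\tau$. This proves (9) at $t+1$.

Since an irrelevant feature won at $v_t$, all relevant gains there are at most $2\tau$. Also, $\max_{a\in U}B_a(\gamma)\ge\|\gamma\|_\infty^2/p^2$ for every $\gamma$. Lemma 3(b) therefore forces $\lambda\|e_t\|_\infty^2\le3p^2\tau$. By (8),

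$$\lambda\|e_{t+1}\|_\infty^2=O(\epsilon^2)\big(p^2\tau+\lambda\nu_{t+1}^2\big)=O(\eta\tau).$$

As $B_a(\gamma)\le2\|\gamma\|_\infty^2$, every relevant gain at $v_{t+1}$ is at most $\tau/4+O(\eta\tau)$. By Lemma 3(a), an irrelevant feature wins again.

(iii) Let $v=v_{p-2}$. By (7) and the bound $\|e_v\|_\infty\le2\epsilon$, we have $\|f_p-g_v\|_{L^2(v)}^2\le2$. After a relevant split, $f_p$ is affine on both children, so $L_a\le4\lambda\le4\epsilon n_{p-2}$. An irrelevant split has $L_j\ge n_{p-2}/2$ by (7). Hence the split is relevant.

On each child $v'$ we have $\hat g_{v'}=f_p$, and (3) gives $\|f_p-g_{v'}\|=O(\mu_{p-1})$. So some $w^*$ represents $f_p$ on $v'$ with $\|w_{v'}-w^*\|=O(\mu_{p-1})$. Each later ridge step multiplies $w-w^*$ by a matrix $\lambda(\sum x_ix_i^\top+\lambda I)^{-1}$ of norm at most $1$. Since $\|x\|^2=p+1$, the claim follows. ∎

**Proof of Lemma 4.** If $\hat f$ is affine on $v$, its risk there is at least $1$. Otherwise, consider the part of the pruned tree below $v$. Call a node *late* if it has at most one free relevant feature. For a test point in $v$, let $\Sigma$ be the sum of $N(u)$ over the late nodes $u$ on its path.

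Late nodes lie at least $|U(v)|-1$ levels below $v$. The nodes $t$ levels below $v$ each have conditional probability $2^{-t}$, and together they contain at most $N(v)$ examples. Hence $\mathbb E[\Sigma\mid v]\le4N(v)2^{-|U(v)|}$. By Markov's inequality, $\Sigma\le\lfloor32N(v)2^{-|U(v)|}\rfloor$ with conditional probability at least $7/8$.

It therefore suffices to show that, with conditional probability at least $1/4$,

$$|f_p-\hat f|\ge\exp(-(p+1)\Sigma/\lambda). \tag{10}$$

Let $M_u=\max_u|f_p-g_u|$. For a node $u$ with parent $u'$, the normal equations read

$$\lambda(w_u-w_{u'})=\sum_{i\in u}(y_i-g_u(\psi_i))x_i.$$

Since $|\langle x,x_i\rangle|\le p+1$, they imply

$$\max_u|f_p-g_{u'}|\le\big(1+(p+1)N(u)/\lambda\big)M_u. \tag{11}$$

Condition on the last node $u_0$ of the path that is not late. These nodes partition $v$, because siblings are either both late or both not late. On each square spanned by two free relevant features of $u_0$, the function $\chi(g_{u_0}-f_p)$ has average $1$. So the error of $g_{u_0}$ is at least $1$ at one of the four corners. This proves (10) if $u_0$ is a leaf.

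Otherwise $|U(u_0)|=2$ and $M_{u_0}\ge1$. The errors depend only on the relevant features. Thus both children of an irrelevant split contain a maximizer of the parent's absolute error, and at least one child of a relevant split does.

By induction from the leaves, a test point in a node $u$ has the following property with probability at least $2^{-|U(u)|}$: it enters such a child at every step, and it maximizes the absolute error in its leaf. Take $u=u_0$. On this event, repeated use of (11) gives (10). ∎

### A.3 Proofs of the theorems

**Proof of Theorem 1.** Part (c) is Lemma 4 at the root, since $(p+1)2^{-p}\le1/2$.

Choose $\eta$ small compared with $\alpha$. Choose $c$ and $C$ so that (5) holds and $n_h\ge m_0$. We work on the event of Lemma 2, so every node of depth at most $p$ contains a good point.

(b) For $c\le\epsilon2^{-p}$, depth $p-1$ is regular. On every path, $\kappa_{p-3}\lambda\beta_{p-3}^2\ge(1+\alpha)\tau$. For $k<p-3$ we have $\beta_k\ge\beta_{p-3}/\epsilon$, so the same bound holds at depth $k$. Proposition 2(i) and (iii) give the result.

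(a) If depth $p-3$ is not regular, then $\lambda>\epsilon n_{p-3}$ and (c) applies. Otherwise, let $k^*$ be the first depth that is not regular.

Consider the node of depth $p-3$ whose sign sequence attains $\kappa_p^\star$. Its good points have measure at least $2^{-p}$. By Proposition 2(i), their paths have an irrelevant split at some depth $k\le p-3$. By Proposition 2(ii), their nodes $v$ of depth $\min(h,k^*)$ have $|U|\ge3$.

If $h\le k^*$, the risk on each such $v$ is at least $1$. If $k^*<h$, then $n_{k^*}\ge m_0$, so $n_{k^*}<\lambda/\epsilon$ and $N(v)\le2\lambda/\epsilon$. Lemma 4 then bounds the risk on $v$ below by a constant depending only on $p$ and $\alpha$. ∎

**Proof of Theorem 2.** Fix a small absolute $\eta$ and an integer $K\ge2/\eta^2$. Then (5) holds for $n\le2^\ell$, and $D^{-\eta/16}\le1/\ell$.

(a) Here $m_0=p^{O(1)}$. Put $M=\max(m_0,\lambda/\epsilon)$ and $r=\lceil\log_2(65m_0)\rceil=O(\log p)$. Lemma 4 gives

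$$R(\hat f\mid v)\ge1/9\quad\text{whenever }|U|\ge2\text{ and }N(v)2^{-|U|}\le2M2^{-r}. \tag{12}$$

Indeed, if $M=m_0$, the floor in Lemma 4 vanishes. Otherwise the exponent has absolute value at most $128(p+1)2^{-r}/\epsilon\le0.1$.

Let $k=p-r$. If $k$ is not regular, then $n2^{-p}<M2^{-r}$, and (12) applies at the root.

If $k$ is regular, then $\mu_t\le2^{t-k}$ for $t\le k$, and $\lambda\le n$. For large $C$ this gives

$$\lambda\beta_k^2\le n2^{-k(k+1)}\le1.$$

By Proposition 2(i) and (ii), every good point reaches the first non-regular depth in a node with $|U|\ge r$. That node has $N(v)\le2M$, so (12) applies to it. The total risk is at least $(1-2^{-p-1})/9\ge1/10$.

(b) Take $\lambda=\epsilon n2^{-p}$. Depth $p-1$ is regular, and $\mu_t=\epsilon2^{t-p}$. For $k\le p-3$ and large $C$,

$$\lambda\beta_k^2\ge n\,\epsilon^{2p}\,2^{-p(p+2)}\ge2\tau.$$

Proposition 2(i) and (iii) bound the risk by $O(p\epsilon^2)\le1/p$.

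(c) The statement about CART is Proposition 1. For the zero-anchored variant, work on $\Omega$. At depths $k\le p-1$ we have

$$\mu_k\le p^{-2},\qquad\delta_k=O(p^{-2}),\qquad n_k\delta_k^2=O(p^2).$$

As in (7), cells with $|U|\ge2$ therefore satisfy $\|\hat g_v-g^*\|=O(p^{-3/2})$ and $\mathrm{RSS}_v=N(v)-O(p^3)$. Also, $\|g^*\|_Q^2\le p$.

At a node with $|U|\ge3$, formula (4) now gives, for every free feature $j$,

$$L_j=N(v)+\lambda\sum_\pm\|g^*\|_{Q_\pm}^2+O(p^3).$$

By (2), a relevant split saves $\lambda B_a(g^*)\ge p^4$, so a relevant split is chosen.

At a node with $|U|=2$, a relevant split costs at most $\lambda\sum_\pm\|f_p\|_{Q_\pm}^2=O(p^5)$. An irrelevant split costs at least $N(v)-O(p^3)\ge p^6$. Hence $f_p$ is affine on every leaf of depth $p-1$. There $\|Qf_p\|\le\sqrt5$, and (3) gives risk $O(p^{-4})$. ∎

**Proof of Theorem 3.** Work on $\Omega$, which does not depend on $\lambda$. Part (a) is Proposition 1.

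For (b), fix $\lambda$ and either anchor. Put $M=D^{20}\max(1,\lambda)$, and let $k^*$ be the least integer $k\ge0$ with $n_k<M$. If $k^*\ge1$, cells of depth $k\le k^*$ have $\delta_k\le D^{-9}$, $G\succeq\frac12n_kI$ and $N(v)\le2n_k$. Note that $|y|\le p+2$. Write $\mathcal E_v=\sum_{i\in v}(y_i-g_v(\psi_i))^2$.

*Step 1: the fits stay bounded.* Suppose $k^*\ge1$. We claim that nodes of depth $k\le k^*$ satisfy $\|g_v\|^2\le D$ and $\mathcal E_v\le3(p+2)^2n_k$.

By induction, the anchor has squared norm at most $2D$ on $v$. Comparing with the zero function in (1) gives

$$\mathcal E_v\le2(p+2)^2n_k+2\lambda D\le3(p+2)^2n_k.$$

Then $\frac12n_k\|g_v\|^2\le2\sum_{i\in v}y_i^2+2\mathcal E_v$, so $\|g_v\|^2\le20(p+2)^2\le D$.

*Step 2: every split at depth $k<\min(k^*,D-p-1)$ uses a feature $j>p$.* By induction, the node has all its relevant features free, as well as $r=D-p-k\ge2$ others. On a candidate child, $\tilde f_p$ is the sum of an affine function of norm at most $p+2$ and

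$$V=-\chi+D^{-3}\sum_{p<j<j',\ j,j'\text{ free}}\psi^j\psi^{j'}.$$

The function $V$ is orthogonal to all affine functions, and the absolute values of its coefficients sum to at most $2$. Apply Lemma 1 to $V^2$ and $V\phi$. For $a\le p$, dropping the penalty gives

$$L_a\ge n_k\Big(1+D^{-6}\tbinom r2-O(D^{-9})\Big).$$

For $j>p$, use the affine part of $\tilde f_p$ as a candidate in each child. By Step 1,

$$L_j\le n_k\Big(1+D^{-6}\tbinom{r-1}2+O(D^{-9})\Big)+O(\lambda D).$$

Since $\lambda\le n_kD^{-20}$, we have $L_j<L_a$.

*Step 3: if $k^*\le D-p-1$, every pruning has risk above $1/2$.* Let $v$ be a node of depth $k^*$. All its relevant features are free, $N(v)\le2M$, and $\mathcal E_v\le3(p+2)^2M$. These bounds are immediate when $k^*=0$.

Let $\mathcal P$ be the set of nodes $p-2$ levels below $v$ in the full tree. Each has $|U|\ge2$, so any affine function has risk at least $1$ on it.

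If $\lambda<1$, at most $2D^{20}$ of the $2^{p-2}$ nodes of $\mathcal P$ contain an example. On each of the others $\hat f$ is affine. Hence $R(\hat f\mid v)\ge1-8D^{-4}$.

Now let $\lambda\ge1$, with the parent anchor. Let $a_t$ be the sum of $\|w_u-w_{\mathrm{parent}(u)}\|^2$ over the nodes $u$ that lie $t$ levels below $v$. Comparing each ridge fit with its anchor and telescoping gives $\lambda\sum_ta_t\le\mathcal E_v$.

Let $\hat f_0$ be the predictor obtained by cutting the pruned tree at $\mathcal P$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\hat f-\hat f_0\|_{L^2(v)}\le\sum_{t\ge p-1}\sqrt{2^{-t}(D+1)a_t}\le\sqrt{2^{2-p}(D+1)\mathcal E_v/\lambda}\le1/D.$$

With the zero anchor, define $\hat f_0$ instead by replacing $\hat f$ with $0$ on the leaves strictly below $\mathcal P$. Since $\lambda\|w_u\|^2\le\sum_{i\in u}y_i^2$ for each leaf $u$, we again get

$$\|\hat f-\hat f_0\|^2_{L^2(v)}\le2^{1-p}(D+1)(p+2)^2N(v)/\lambda\le D^{-2}.$$

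In both cases $\hat f_0$ is affine on each node of $\mathcal P$. So $R(\hat f\mid v)\ge(1-1/D)^2$.

*Step 4: conclusion.* By Step 3, risk at most $1/2$ requires $k^*\ge D-p$, and hence $n\ge2^{D-p-1}$. By Step 2, every leaf of depth less than $D-p$ then has conditional risk at least $1$. The deeper leaves must therefore have total measure at least $1/2$, so there are at least $2^{D-p-1}$ of them. Finally, $2^{D-p-1}\ge2^D/D^{25}$. ∎
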